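# The Dai–Luo Feedback Bound for the Wire-tap Channel: A Counterexample and a Simple Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Luo claimed a lower bound on the secrecy capacity of the discrete memoryless wiretap channel with noiseless feedback (WTC-NF). Their theorem is false, so it cannot be proved at full strength. We show that the claimed rate is always an *upper* bound. When all transition probabilities are positive, it is achievable only if the secrecy capacity equals the capacity of the main channel. We then give a short proof of a corrected lower bound, under the same equivocation-rate criterion and with the same auxiliary variables. The corrected bound contains that of Ahlswede and Cai. For two independent binary symmetric channels with a common crossover probability in $[0.102,0.11]$, it is strictly larger than theirs and equals the secrecy capacity.

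**Index Terms:** Counterexample, feedback, privacy amplification, secrecy capacity, wiretap channel.

## I. Introduction

In the wiretap channel of Wyner [1], an input $X$ produces an output $Y$ at a legal receiver and an output $Z$ at a wiretapper. Csiszár and Körner [2] found its secrecy capacity in general:
$$C_s=\max_{P(u,x)}[I(U;Y)-I(U;Z)]. \tag{1.1}$$

Ahlswede and Cai [3] let the transmitter observe the past values of $Y$ privately, and extracted a secret key from them. They showed that the secrecy capacity $C_s^f$ of this model lies between
$$R_s=\max_{P(u,x)}\min\{[I(U;Y)-I(U;Z)]^++H(Y|Z,U),\ I(U;Y)\} \tag{1.2}$$
and
$$C^{\rm out}=\max_{P(x)}\min\{H(Y|Z),\ I(X;Y)\}. \tag{1.3}$$
Bassi, Piantanida and Shamai [4] later recovered (1.2) from a scheme for generalized feedback.

Dai and Luo [5] proposed to use the feedback also to form a Wyner–Ziv description $V$ that helps the receiver decode; see also the survey [6]. With $Y,Z$ in place of their $Y_1,Y_2$, their main result [5, Theorem 2] asserts that $C_s^f\ge R_s^*$, where
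$$R_s^*=\max_{P(u,x),\,P(v|u,y)}\min\{[I(U;Y,V)-I(U;Z)]^++H(Y|Z,U),\ I(U;Y)\}, \tag{1.4}$$
with $|\mathcal U|\le|\mathcal X|+1$ and $|\mathcal V|\le|\mathcal X|+2$.

**This assertion is false.** Let $Y$ be the output of a binary erasure channel with erasure probability $1/2$, and let $Z=Y$. The wiretapper can run the receiver's decoder, so $C_s^f=0$. Yet uniform $U=V=X$ in (1.4) gives
$$R_s^*\ge\min\{[1-\tfrac12]^++0,\ \tfrac12\}=\tfrac12 .$$
Theorem 1 below shows that the failure is widespread, and Section V exhibits it in the binary example of [5] itself. We know of no earlier correction.

In place of (1.4), Theorem 2 proves a weaker bound that accounts for what the description reveals and for the time spent sending it. The proof has two steps. First, a one-time pad turns reliable feedback codes into secure ones, with secrecy rate equal to the smaller of the code rate and $H(Y^N|Z^N)/N$. Second, this entropy is bounded for one ordinary code. No message splitting, wiretap code, balanced coloring lemma or Fourier–Motzkin elimination is needed. Beyond basic entropy inequalities, we quote only the probability of a type class.

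Several ideas come from earlier work. Keying each block by the preceding output is from [3], and the help variable is from [5], building on Wyner and Ziv [7]. Our hashing lemma is a form of privacy amplification [8]. Sending a description without binning it follows Tuncel [9]. Gündüz, Erkip and Poor [10] showed, in source coding, that an encoder which knows the receiver's side information can increase the equivocation. For erasure channels with public acknowledgments, Czap et al. [11] combined keys with retransmissions and showed that secret messages have a lower capacity than secret keys. Section V finds similar effects for binary symmetric channels with private feedback.

Section II gives two lemmas. Section III states the model and the main results, and Section IV proves the corrected bound. Section V treats the binary example, and Section VI concludes. The converse arguments are in the Appendix.

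## II. Preliminaries

*Notations:* All alphabets are finite and logarithms have base 2. We write $[x]^+=\max\{x,0\}$, $h$ for the binary entropy function, and $a\star b=a(1-b)+(1-a)b$.

A tuple of length-$N$ sequences is *typical* for a given law if its joint type is within $2N^{-1/3}$ of that law in $\ell_1$ distance. Subtuples of a typical tuple are typical. By Chebyshev's inequality, the type of an i.i.d. sequence is within $N^{-1/3}$ of its law with probability tending to one.

**Lemma 1.** Fix $P_{AB}$, and let $B^N$ be i.i.d. with law $P_B$. Uniformly in $a^N$,
$$\Pr\{(a^N,B^N)\text{ is typical}\}\le 2^{-N(I(A;B)-o(1))}.$$
If the type of $a^N$ is within $N^{-1/3}$ of $P_A$, this probability is also at least $2^{-N(I(A;B)+o(1))}$.

*Proof:* We use two standard facts [12, Ch. 2]. There are at most $K=(N+1)^{|\mathcal A||\mathcal B|}$ joint types. A joint type $Q$ whose first marginal is the type of $a^N$ occurs with probability between $2^{-ND}/K$ and $2^{-ND}$, where
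$$D=I_Q(A;B)+D(Q_B\|P_B).$$
Summing over typical $Q$ and using continuity of mutual information gives the upper bound. For the lower bound, round $P_{B|A}$ to a conditional type supported on the support of $P_B$. The resulting $Q$ is within $N^{-1/3}+O(1/N)$ of $P_{AB}$. It is therefore typical for large $N$, and $D\to I(A;B)$. ∎

**Lemma 2 (Hashing).** Let $(A^k,B^k)$ be $k$ independent copies of $(A,B)$, and let $G$ be a nonempty finite set. Some map $g:\mathcal A^k\to G$ satisfies
$$H(g(A^k)|B^k)\ge\min\{\log|G|,\ kH(A|B)\}-\sqrt k\,(\log|\mathcal A|+3)-1. \tag{2.1}$$

*Proof:* Choose the values of $g$ independently and uniformly. For fixed $(a^k,b^k)$, the mean over $g$ of $\Pr\{g(A^k)=g(a^k)\mid B^k=b^k\}$ is at most $P(a^k|b^k)+1/|G|$. Put $\Sigma=-\log P(A^k|B^k)$. By Jensen's inequality, the mean over $g$ of the left side of (2.1) is at least
$$\mathbb E\min\{\log|G|,\Sigma\}-1\ \ge\ \min\{\log|G|,\mathbb E\Sigma\}-\sqrt{\operatorname{Var}\Sigma}-1 .$$
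Here $\Sigma$ is a sum of $k$ independent copies of $s=-\log P(A|B)\ge0$, whose mean is $H(A|B)$. Since $\Pr\{s>\log|\mathcal A|+t\}\le2^{-t}$,
$$\sqrt{\mathbb Es^2}\le\log|\mathcal A|+\Big(\int_0^\infty 2t\,2^{-t}dt\Big)^{1/2}\le\log|\mathcal A|+3 .$$
Thus (2.1) holds on average, and hence for some $g$. ∎

## III. Model Formulation and the Main Results

We use the model of [5]. The channel $P(y,z|x)$ is memoryless. A code of length $N$ has a message $W$, uniform on $M$ values. The input $X_t$ is a function of $W$, $Y^{t-1}$ and private randomness. The receiver estimates $W$ from $Y^N$ with error probability $P_e$.

A rate $R\ge0$ is an *achievable secrecy rate* if, for every $\epsilon>0$, some code satisfies
$$\frac{\log M}{N}\ge R-\epsilon,\qquad \frac{H(W|Z^N)}{N}\ge R-\epsilon,\qquad P_e\le\epsilon. \tag{3.1}$$
These rates form a closed interval $[0,C_s^f]$. Let $C_0=\max_{P(x)}I(X;Y)$ be the capacity of the main channel.

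Fano's inequality and $\log M\le N\log|\mathcal Y|+H(W|Y^N)$ give
$$\frac{H(W|Y^N)}{N}\le\eta:=\frac{h(P_e)+P_e\log|\mathcal Y|}{1-P_e}, \tag{3.2}$$
where $\eta\to0$ as $P_e\to0$. Consequently,
$$H(W|Z^N)\le H(Y^N|Z^N)+N\eta. \tag{3.3}$$
In particular $C_s^f=0$ when $Z=Y$, as used in the Introduction.

**Theorem 1.** For every WTC-NF,
$$C_s^f\le C^{\rm out}\le R_s^*=\max_{P(u,x):\,|\mathcal U|\le|\mathcal X|+1}\min\{H(U,Y|Z),\ I(U;Y)\}. \tag{3.4}$$
If $P(y,z|x)>0$ for all $x,y,z$, then $C_s^f\ge R_s^*$ holds if and only if $C_s^f=C_0$.

*Proof:* The first inequality is due to [3] and is reproved in Appendix A. In (1.4), $V$ appears only in $I(U;Y,V)$. This term is at most $H(U)$, with equality for the admissible choice $V=U$. Since
$$H(U)-I(U;Z)+H(Y|Z,U)=H(U,Y|Z),$$
the formula for $R_s^*$ follows. Taking $U=X$ gives $R_s^*\ge C^{\rm out}$.

If $C_s^f=C_0$, then $R_s^*\le C_0=C_s^f$. Now suppose that the channel is positive and $C_s^f<C_0$. Let the input law $P^\circ$ achieve $C_0$. There is an input law $P$, not a point mass, under which
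$$\min\{H(Y|Z),I(X;Y)\}\ge C_s^f .$$
Indeed, take a maximizer of (1.3) if $C_s^f>0$, and take $P^\circ$ otherwise.

Positivity gives $H(X|Y,Z)>0$ under $P$, so $H(X,Y|Z)>C_s^f$. By continuity this remains true under $(1-t)P+tP^\circ$ for small $t>0$. Under that law, concavity gives
$$I(X;Y)\ge(1-t)C_s^f+tC_0>C_s^f .$$
Hence $R_s^*>C_s^f$. ∎

**Theorem 2 (Corrected bound).** Consider any law $P(u,x)P(y,z|x)P(v|u,y)$ on finite alphabets with $I(U;Y)>0$. Put
$$\lambda=\frac{I(U;Y)}{I(U;Y,V)},\qquad \Gamma=I(U;Y)-I(U;Z)+I(V;Z)-I(V;Y).$$
Then
$$C_s^f\ge\min\{\lambda[\Gamma]^++H(Y|Z,U),\ I(U;Y)\}. \tag{3.5}$$

*Proof:* See Section IV. ∎

**Remark 1.**

- A constant $V$ gives the Ahlswede–Cai bound (1.2).
- The Markov chain $V\to(U,Y)\to Z$ gives
$$\Gamma=I(U;Y,V)-I(U;Z)-I(V;U,Y|Z).$$
So (3.5) differs from (1.4) in exactly two places: the penalty $I(V;U,Y|Z)$ and the factor $\lambda$.
- The proof in [5] fails at step (c) of its equation (4.6). That step adds the full length of every help index to the entropy of the transmitted codewords, as if each index were independent of the earlier codewords. For $V=U$, a Wyner–Ziv index is a bin number of the preceding codeword, whose entropy has already been counted.

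## IV. Proof of Theorem 2

Subsection A reduces secrecy to an entropy estimate. Subsection B constructs a reliable code, and Subsection C proves the estimate for it.

### A. From Reliable Codes to Secure Codes

**Lemma 3.** A rate $R\ge0$ is an achievable secrecy rate if and only if, for every $\epsilon>0$, some code satisfies
$$P_e\le\epsilon,\qquad \min\{\log M,\ H(Y^N|Z^N)\}\ge N(R-\epsilon). \tag{4.1}$$

*Proof:* Necessity follows from (3.3). For sufficiency, take a code satisfying (4.1), and call $k$ independent runs of it a *block*. A block carries an element of the group $G=\mathbb Z_M^k$. Take $g$ from Lemma 2, applied to $(A,B)=(Y^N,Z^N)$.

Use $n$ blocks, and denote the outputs of block $i$ by $\bar Y_i,\bar Z_i$. To convey a uniform message $(W_1,\dots,W_n)\in G^n$, send in successive blocks
$$S_1=W_1,\qquad S_i=W_i+g(\bar Y_{i-1})\quad(2\le i\le n).$$
The receiver decodes each $S_i$ and subtracts the key.

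Since $W_i$ is uniform and independent of the earlier blocks, so is $S_i$. The triples $T_i=(S_i,\bar Y_i,\bar Z_i)$ are therefore i.i.d., and the error probability is at most $nk\epsilon$.

Let $\mathbf Z=(\bar Z_1,\dots,\bar Z_n)$. The messages $W_{i+1},\dots,W_n$ are functions of $T_i,\dots,T_n$. Applying the chain rule from the last block to the first, we get
$$\begin{aligned}
H(W_1,\dots,W_n|\mathbf Z)&\ge\sum_{i=2}^nH(W_i|T_i,\dots,T_n,\mathbf Z)\\
&\overset{(a)}=\sum_{i=2}^nH(g(\bar Y_{i-1})|T_i,\dots,T_n,\mathbf Z)\\
&\overset{(b)}=(n-1)\,H(g(\bar Y_1)|\bar Z_1),
\end{aligned}$$
where (a) holds because $T_i$ contains $S_i$, and (b) holds because the triples are i.i.d.

The new code has rate $(\log M)/N\ge R-\epsilon$. By (2.1), its equivocation rate is at least
$$\frac{n-1}{n}\Big(R-\epsilon-\frac{\log|\mathcal Y|+4}{\sqrt k}\Big).$$
This bound does not depend on $N$. Choosing first $n,k$ large and then $\epsilon$ small gives (3.1). ∎

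### B. Coding Strategy

The transmitter passes each symbol $u$ independently through $P(x|u)$, so we may regard $P(y,z|u)$ as the channel. Fix $0<\delta<I(U;Y)$. The code has two phases, of lengths $N$ and
$$N'=\Big\lceil N\,\frac{I(U;V|Y)+2\delta}{I(U;Y)}\Big\rceil .$$

*Code-book generation:* Draw the following words independently.

- $M=\lceil2^{N(I(U;Y,V)-\delta)}\rceil$ words $u^N(w)$, i.i.d. with law $P_U$.
- $\lceil2^{N(I(V;U,Y)+\delta)}\rceil$ words $v^N(l)$, i.i.d. with law $P_V$.
- For each $l$, a word $\tilde u(l)$ of length $N'$, i.i.d. with law $P_U$.

*Encoding strategy:* Send $U^N=u^N(W)$ and observe $Y^N$. Let $L$ be the first $l$ for which $(U^N,Y^N,v^N(l))$ is typical, or $L=1$ if there is none. Write $V^N=v^N(L)$. In the second phase send $\tilde U=\tilde u(L)$, producing outputs $\tilde Y,\tilde Z$.

*Decoding strategy:* Find the unique $l$ for which both $(v^N(l),Y^N)$ and $(\tilde u(l),\tilde Y)$ are typical. Then find the unique $w$ for which $(u^N(w),Y^N,v^N(l))$ is typical.

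Decoding succeeds unless one of the following four events occurs. We bound their probabilities, averaged over the code-books, using Lemma 1.

1. *$(U^N,Y^N,V^N)$ is not typical.* The pair $(U^N,Y^N)$ is i.i.d. and independent of the words $v^N(l)$. The probability is at most $o(1)+\exp(-2^{N(\delta-o(1))})$.

2. *$(\tilde U,\tilde Y)$ is not typical.* The index $L$ is independent of the third code-book, so this pair is i.i.d. The probability is $o(1)$.

3. *Some $l\ne L$ passes both tests.* The expected number of $l$ with $(v^N(l),Y^N)$ typical is at most $2^{N(I(U;V|Y)+\delta+o(1))}$. Given the second code-book, $Y^N$, $L$ and $\tilde Y$, each $\tilde u(l)$ with $l\neq L$ is still i.i.d. It passes its test with probability at most $2^{-N'(I(U;Y)-o(1))}$. The product of these bounds is at most $2^{-N(\delta-o(1))}$.

4. *Some $w\ne W$ makes $(u^N(w),Y^N,V^N)$ typical.* Each unsent word is independent of $(Y^N,V^N)$. The probability is at most $(M-1)2^{-N(I(U;Y,V)-o(1))}\le2^{-N(\delta-o(1))}$.

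For each $N$, fix code-books so that the probability of the union of these events tends to zero. As $N\to\infty$ and then $\delta\to0$,
$$\frac{N}{N+N'}\to\lambda,\qquad\frac{\log M}{N+N'}\to I(U;Y). \tag{4.2}$$

### C. Equivocation Analysis

A time-averaged law is an expected type. Since events 1 and 2 have vanishing probability, the time-averaged law of $(U_t,Y_t,V_t)$ in the first phase tends to $P_{UYV}$, and that of the input in the second phase tends to $P_U$.

The word $V^N$ is a function of $(W,Y^N)$. Given $(W,Y^N)$, each first-phase $Z_t$ has law $P(z|U_t,Y_t)$. Hence the time-averaged law of $(V_t,Z_t)$ tends to $P_{VZ}$.

Write $\mathbf Y=(Y^N,\tilde Y)$ and $\mathbf Z=(Z^N,\tilde Z)$. Each input symbol is a function of $W$ and the past feedback, so the chain rule gives
$$H(W,\mathbf Y,\mathbf Z)=\log M+(N+N')H(Y,Z|U)+o(N). \tag{4.3}$$
Both $V^N$ and $\tilde U$ are functions of $L$. Subadditivity, concavity and continuity of conditional entropy give
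$$\begin{aligned}
H(\mathbf Z)&\le H(L)+H(Z^N|V^N)+H(\tilde Z|\tilde U)\\
&\le N\big(I(V;U,Y)+\delta+H(Z|V)\big)+N'H(Z|U)+o(N).
\end{aligned} \tag{4.4}$$
By (3.2), $H(W|\mathbf Y,\mathbf Z)=o(N)$. Subtract (4.4) from (4.3), and use the identity
$$I(U;Y,V)-I(V;U,Y)+H(Z|U)-H(Z|V)=\Gamma .$$
The result is
$$H(\mathbf Y|\mathbf Z)\ge(N+N')H(Y|Z,U)+N(\Gamma-2\delta)-o(N). \tag{4.5}$$
If $\Gamma\ge0$, then (4.2), (4.5) and Lemma 3 prove (3.5).

If $\Gamma<0$, use the same construction with $V$ replaced by a constant. Then $L=1$, so all input symbols are functions of $W$, and
$$H(\mathbf Y|\mathbf Z)\ge H(\mathbf Y|\mathbf Z,W)=(N+N')H(Y|Z,U)+o(N).$$
Again (4.2) and Lemma 3 give (3.5). This proves Theorem 2. ∎

## V. Binary Example

Consider the non-degraded example of [5]:
$$Y=X\oplus E_1,\qquad Z=X\oplus E_2 .$$
The noises $E_j\sim\mathrm{Bern}(p_j)$ are independent of each other and of $X$, and $0<p_1,p_2<1/2$.

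The uniform input maximizes both terms of (1.3), and uniform $U=V=X$ is admissible in (1.4). Hence
$$C^{\rm out}=\min\{h(p_1\star p_2),\,1-h(p_1)\},\qquad R_s^*\ge\min\{h(p_1)+h(p_2),\,1-h(p_1)\}.$$
For $p_1=p_2=0.05$, this gives
$$C_s^f\le C^{\rm out}<0.453<0.572<R_s^* .$$
Since we took $U=X$, this also refutes the bound for non-degraded channels in [5, Theorem 3].

**Theorem 3.** For this binary channel, with $0<p_1,p_2<1/2$, the following hold.

(i) $C_s^f<h(p_1\star p_2)$.

(ii) With $c=1-h(p_1)$,
$$C_s^f\ge\min\big\{h(p_1)+c\,[h(p_2)-h(p_1)+2p_1(1-h(p_2))]^+,\ c\big\}.$$

(iii) If $p_1=p_2=p\in[0.102,0.11]$, then $R_s\le\frac12<1-h(p)=C_s^f$.

*Proof:* Part (i) is proved in Appendix B.

For (ii), let $U=X$ be uniform and let $V$ take values in $\{0,1,e\}$. If $Y\ne X$, put $V=X$. If $Y=X$, put $V=X$ with probability $p_1/(1-p_1)$, and $V=e$ otherwise. Then, for all $x,y\in\{0,1\}$,
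$$\Pr\{X=V=x,\ Y=y\}=\frac{p_1}{2},\qquad\Pr\{X=Y=x,\ V=e\}=\frac{1-2p_1}{2}.$$
The pair $(Y,V)$ determines $X$, so $\lambda=c$. Also,
$$I(V;Y)=0,\qquad I(V;Z)=2p_1(1-h(p_2)),\qquad H(Y|Z,X)=h(p_1).$$
Substituting in (3.5) gives (ii).

For (iii), we have $h(0.102)>0.475$ and $h(0.11)<0.5$. Thus $c>1/2$, and
$$2pc^2>p/2>0.05>1-2h(p).$$
So $h(p)+2pc^2>c$, and (ii) gives $C_s^f=c=C_0$. On the other hand, every $U$ satisfies $I(U;Y)=I(U;Z)$ here. The two terms of the minimum in (1.2) then have sum
$$H(Y|Z,U)+I(U;Y)\le H(Y)\le1,$$
and so $R_s\le1/2$. ∎

Part (i) rules out the obvious repair of (1.4), which is to cap it at $C^{\rm out}$. By Theorem 1 the capped rate equals $C^{\rm out}$, and this is not achievable when $h(p_1\star p_2)\le1-h(p_1)$. Part (iii) confirms the qualitative idea of [5]: help information can strictly improve on the Ahlswede–Cai rate, even after that rate is optimized over $U$.

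## VI. Conclusion

The main theorem of [5] is false. Its rate is always an upper bound on the secrecy capacity, and it is a strict one for every positive channel with $C_s^f<C_0$. The corrected bound (3.5) follows from a two-phase code and a one-time pad, and it attains the secrecy capacity for a range of binary symmetric channels on which the Ahlswede–Cai bound does not. We do not claim that it is optimal in general.

## Appendix A: Proof that $C_s^f\le C^{\rm out}$

Take any code and put $r=(\log M)/N$. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Define
$$(X,Y,Z)=(X_J,Y_J,Z_J),\qquad T=(J,Y^{J-1},Z^{J-1}).$$
Since the channel is memoryless, $(W,T)\to X\to(Y,Z)$ is a Markov chain. The chain rule, (3.2) and (3.3) give
$$\tfrac1NH(W|Z^N)-\eta\le\tfrac1NH(Y^N|Z^N)\le H(Y|Z,T), \tag{A1}$$
$$r-\eta\le\tfrac1NI(W;Y^N)\le I(W,T;Y). \tag{A2}$$
The right sides are at most $H(Y|Z)$ and $I(X;Y)$, respectively. Letting $\epsilon\to0$ in (3.1) proves the bound. ∎

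## Appendix B: Proof of Theorem 3(i)

Put $d=h(p_1\star p_2)$. As functions of $q=\Pr\{X=1\}$, both $H(Y|Z)$ and $H(Z|Y)$ are continuous and at most $d$, with equality exactly at $q=1/2$. Indeed,
$$H(Y|Z)=H(Y\oplus Z|Z)\le H(Y\oplus Z)=d,$$
with equality exactly when the bits $Y\oplus Z$ and $Z$ are independent. The covariance of $(-1)^{Y\oplus Z}$ and $(-1)^Z$ is
$$(1-2q)(1-2p_1)\big(1-(1-2p_2)^2\big),$$
which vanishes exactly at $q=1/2$. The argument for $H(Z|Y)$ is symmetric.

By compactness of $[0,1]$, the following three statements are therefore equivalent along any sequence of Markov chains $F\to X\to(Y,Z)$:
$$H(Y|Z,F)\to d;\qquad H(Z|Y,F)\to d;\qquad\Pr\{X=1|F\}\to\tfrac12\text{ in probability}. \tag{B1}$$
They imply $H(Y|F)\to1$, and hence $I(F;Y)\to0$.

Suppose that $d$ is achievable. Take codes satisfying (3.1) with $R=d$ and $\epsilon\to0$, and use the notation of Appendix A. By (A1), $H(Y|Z,T)\to d$. So (B1) with $F=T$ gives
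$$H(Z|Y,T)\to d,\qquad I(T;Y)\to0 .$$
The chain rule and (A2) give
$$I(W;Y,Z|T)=\tfrac1NI(W;Y^N,Z^N)\le r\le I(T;Y)+I(W;Y|T)+\eta .$$
Hence $I(W;Z|Y,T)\le I(T;Y)+\eta\to0$, and so $H(Z|Y,W,T)\to d$.

Now (B1) with $F=(W,T)$ gives $I(W,T;Y)\to0$. By (A2), $r\to0$, which contradicts $r\ge d-\epsilon$. Thus $d$ is not achievable. Since the achievable rates form the closed interval $[0,C_s^f]$, we conclude that $C_s^f<d$. ∎
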